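# Instance Optimal Bounds for Best Arm Identification at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best arm identification (Best-1-Arm), an algorithm samples $n$ Gaussian arms and must name the one with the largest mean with probability at least $1-\delta$. Chen, Li and Qiao (2017) studied the least expected number of samples $\mathcal L(I,\delta)$ that such an algorithm can take on a given instance $I$. The gap-entropy conjecture, proved in 2026 for $\delta<0.1$, determines this quantity and says that one algorithm attains it up to a two-arm term. We ask what happens at the other confidence levels.

Let $t$ solve $\sum_{i=1}^n e^{-t\Delta_i^2}=1/(1-\delta)$, where the $\Delta_i$ are the gaps, and let $I_t$ be $I$ with the gap of every sub-optimal arm raised to at least $t^{-1/2}$. We prove that
$$\mathcal L(I,\delta)=\Theta\Big(H(I_t)\big(\ln\delta^{-1}+(1-\delta)\,\mathsf{Ent}(I_t)\big)\Big)$$
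for all $\delta\le0.99$. For larger $\delta$ the formula holds, with universal constants, up to a factor of 10 in the success probability.

Whether one algorithm can approach $\mathcal L$ on all instances depends on the arithmetic of $\delta$. If $1/(1-\delta)$ is not an integer, some algorithm takes $O_\delta(\mathcal L\ln\ln\mathcal L)$ samples. At $\delta=1/2,2/3,3/4,\dots$, every algorithm takes exponentially more than $\mathcal L$ samples on some instances. The same failure occurs at high confidence for the task of returning one of the $k$ best arms, exactly when $k/(1-\delta)$ is an integer.

**Keywords:** best arm identification, instance optimality, gap entropy, critical confidence levels

## 1 Introduction

In a pure exploration problem, a learner samples from several unknown distributions, called arms, and then answers a question about them. The oldest such question, due to Bechhofer (1954), is which arm has the largest mean.

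**Definition 1.1 (Best-1-Arm).** An instance $I$ consists of $n\ge2$ Gaussian arms with unit variance and unknown means $1\ge\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$. The gap of arm $i$ is $\Delta_i=\mu_1-\mu_i$. An algorithm is *$\delta$-correct* if it returns the best arm with probability at least $1-\delta$ on every instance. We write $T_{\mathbb A}(I)$ for the expected number of samples that $\mathbb A$ takes on $I$, and
$$\mathcal L(I,\delta)=\inf\{T_{\mathbb A}(I):\mathbb A\text{ is }\delta\text{-correct}\}.$$

**Remark 1.2.** As in Chen, Li and Qiao (2017), every algorithm begins by shuffling the arms. Relabelling the input therefore only relabels the law of the run.

Mannor and Tsitsiklis (2004) proved $\mathcal L(I,\delta)=\Omega(H(I)\ln\delta^{-1})$ for small $\delta$, where $H(I)=\sum_{i\ge2}\Delta_i^{-2}$. Karnin, Koren and Somekh (2013) matched this up to iterated logarithms. By a theorem of Farrell (1964), one such logarithm is unavoidable for a single algorithm, even with two arms.

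### 1.1 Instance-wise Optimality and the Confidence Level

For $j\in\mathbb Z$, *group* $j$ consists of the gaps in $(2^{-j-1},2^{-j}]$. Let $H_j$ be its contribution to $H(I)$. The *gap entropy* $\mathsf{Ent}(I)$ is the Shannon entropy of $(H_j/H(I))_j$. Chen and Li (2016) conjectured the following statement. Chen, Li and Qiao (2017) proved weaker forms of both parts. Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026, Theorems 2.1 and 2.2) proved it in full.

**Fact 1.3 (Gap-entropy theorem).** Let $\delta\in(0,0.1)$. Every instance satisfies
$$\mathcal L(I,\delta)=\Theta\big(H(I)(\ln\delta^{-1}+\mathsf{Ent}(I))\big).$$
Moreover, one $\delta$-correct algorithm $\mathbb G_\delta$ takes $O\big(\mathcal L(I,\delta)+\Delta_2^{-2}\ln\ln(e^e/\Delta_2)\big)$ samples in expectation on every instance. The constants are universal.

The restriction on $\delta$ cannot simply be dropped. For $\delta\ge1/2$, an algorithm may guess between two close arms, so the two-arm obstruction disappears. This suggests two questions. *What replaces the gap-entropy formula once guessing is allowed? And does instance optimality become easier?*

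### 1.2 Our Results

Throughout, $s=1-\delta$ is the required success probability.

**Definition 1.4.** The *heat trace* of $I$ is $Z(u)=\sum_{i=1}^n e^{-u\Delta_i^2}$, which decreases from $n$ to $1$. The *horizon* is
$$t=t(I,\delta)=\min\{u\ge0:Z(u)\le1/s\}.$$
For $u>0$, let $I_u$ be the list of gaps $\max(\Delta_i,u^{-1/2})$, $2\le i\le n$. Put
$$\Psi(I,\delta)=H(I_t)\big(\ln\delta^{-1}+s\,\mathsf{Ent}(I_t)\big),$$
with $\Psi=0$ if $t=0$.

Informally, $Z(u)$ counts the arms that can still be confused with the best one after $u$ samples each. For $\delta<0.1$ we have $e^{-t\Delta_2^2}\le\delta/s<1/9$. Then $I_t=I$, and $\Psi$ has the order given in Fact 1.3.

**Theorem 1.5.** For every instance $I$ and every $\delta\in(0,1)$, we have $\mathcal L(I,\delta)\le C\,\Psi(I,\delta)$, where $C$ is a universal constant.

**Theorem 1.6.** For every instance $I$ and every $\delta\in(0,1)$,
$$\mathcal L(I,\delta)\ge c\,s\,\Psi(I,\delta)\qquad\text{and}\qquad\mathcal L(I,\delta)\ge c\,\Psi(I,1-s/10),$$
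where $c>0$ is a universal constant.

**Corollary 1.7.** $\mathcal L(I,\delta)=\Theta(\Psi(I,\delta))$, uniformly over all instances and all $\delta\le0.99$.

As $\delta\to1$, we determine $\mathcal L$ only up to the factor $s$, or up to a constant factor in $s$. The factor $s$ cannot be removed from the first bound (Remark C.1).

Two examples show what the formula contains.

- For two arms and $\delta<1/2$, it gives $\mathcal L=\Theta(\Delta_2^{-2}\ln\frac1{2\delta})$. This vanishes linearly at $\delta=1/2$, while the standard bound of order $\Delta_2^{-2}\,\mathrm{kl}(\delta,1-\delta)$ vanishes quadratically.
- For $\delta=1/2$ and $n\ge3$ arms with gaps $\Delta,1,\dots,1$, it gives $\mathcal L=\Theta(n+\ln\Delta^{-1})$. The small gap costs only a logarithm.

We turn to algorithms that are not tailored to the instance. For an integer $m\ge1$, put
$$F_m(I)=\Delta_{m+1}^{-2}\ln\ln(e^e/\Delta_{m+1}),$$
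with $F_m=0$ if $n\le m$.

**Theorem 1.8.** Let $m=\lfloor1/s\rfloor$ and $\eta=1-ms$. Let $R(\delta)$ be the infimum of the numbers $R$ for which some $\delta$-correct algorithm satisfies $T_{\mathbb A}(I)\le R\,(\mathcal L(I,\delta)+F_m(I))$ on every instance.

1. If $\delta<1/2$, then $R(\delta)=O(1)$.
2. If $\delta\ge1/2$, then $R(\delta)=\Theta_m(\ln\eta^{-1})$. In particular, $R(\delta)=\infty$ exactly when $1/s$ is an integer.
3. For every $\delta$ and every $\delta$-correct $\mathbb A$, there is a sequence of instances along which $\mathcal L=o(F_m)$ and $T_{\mathbb A}=\Omega_\delta(F_m)$.

The critical levels also occur at high confidence. In the *One-of-$k$* problem, an instance has means in $[0,1]$ with $\mu_k>\mu_{k+1}$, and each of the $k$ best arms is a correct answer. Define $\mathcal L_k$ as before, so that $\mathcal L_1=\mathcal L$.

**Theorem 1.9.** Fix $k\ge1$ and $\delta\in(0,1)$.

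1. If $k/s$ is not an integer, one $\delta$-correct algorithm for One-of-$k$ takes $O_{k,\delta}\big(\mathcal L_k\ln\ln(e^e+\mathcal L_k)\big)$ samples in expectation on every instance.
2. If $k/s$ is an integer, there are instances $I^\Delta$ with $\mathcal L_k(I^\Delta,\delta)=O_{k,\delta}(\ln\Delta^{-1})$ as $\Delta\to0$, on which every $\delta$-correct algorithm $\mathbb A$ has $T_{\mathbb A}(I^\Delta)\ge c_{\mathbb A}\Delta^{-2}$ for some $c_{\mathbb A}>0$.

Thus, at 95% confidence, finding one of the 18 or one of the 20 best arms admits a nearly instance optimal algorithm. For one of the 19 best, every algorithm is exponentially far from instance optimal. For $k=1$, the loss is never worse than exponential (Remark E.1).

## 2 Related Work

**Ranking and selection.** Bechhofer (1954) allowed any success probability above $1/n$, but assumed a known lower bound on the gap. The gap-entropy results cited above assume $\delta<0.1$ or $\delta<0.01$. We are not aware of an earlier determination of $\mathcal L(I,\delta)$ near or above $\delta=1/2$. We use Fact 1.3 as a black box and do not reprove it.

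**Near-best arms and short lists.** Returning a set that contains the best arm is the subset selection problem of Gupta (1965). Chaudhuri and Kalyanakrishnan (2017) studied a PAC version of One-of-$k$. Katz-Samuels and Jamieson (2020) gave instance-dependent bounds for finding good arms.

**Known means and verification.** Our upper bound tests random arms one at a time against a known mean, as in the search for a biased coin (Chandrasekaran and Karp, 2014). Pairing a fast procedure with a verifier is also an established idea (Karnin, 2016). Here full verification would cost too much, so we run it at a random precision.

## 3 Preliminaries

We write $\lesssim$ for an inequality up to a universal constant, and subscripts show any further dependence. An algorithm can be run on any vector of means, including one with ties. Its number of samples is $\tau\le\infty$, of which $\tau_i$ come from arm $i$. The first lemma adapts an observation of Farrell (1964).

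**Lemma 3.1 (Ties).** Let $\mathbb A$ be $\delta$-correct for One-of-$k$. Let $J\in[0,1]^n$, and let $Y$ be a set of $k$ arms that all have the largest mean in $J$. Then $\Pr_J[\mathbb A\text{ halts with an output outside }Y]\le\delta$.

*Proof.* The vector $J$ is a limit of instances whose $k$ best arms are $Y$. The probability of halting within $M$ samples with an output outside $Y$ is continuous in the means, so it is at most $\delta$ at $J$. Let $M\to\infty$. ∎

We use the change of distribution lemma of Kaufmann, Cappé and Garivier (2016, Lemma 1). Let $I$ and $J$ have means $\mu_i$ and $\mu_i'$, let $T=\mathrm E_I\tau<\infty$, and let $\mathcal E\subseteq\{\tau<\infty\}$ be determined by the run. Then
$$\tfrac12\sum_i\mathrm E_I[\tau_i](\mu_i-\mu_i')^2\ge\mathrm{kl}\big(\Pr\nolimits_I[\mathcal E],\Pr\nolimits_J[\mathcal E]\big),\tag{1}$$
where $\mathrm{kl}$ is the binary relative entropy. If $\tau$ is bounded, the left side is the KL divergence between the two laws of the run. The case $\Pr_J[\tau=\infty]>0$ follows by truncation.

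Taking $\mathcal E=\{\tau<\infty\}$ gives
$$\tfrac12\sum_i\mathrm E_I[\tau_i](\mu_i-\mu_i')^2\ge\Pr\nolimits_J[\tau=\infty].\tag{2}$$
If all means differ by at most $\Delta$ and $\Pr_I[\mathcal E]\ge p$, then $\mathrm{kl}(a,b)\ge a\ln\frac a{eb}$ gives
$$\Pr\nolimits_J[\mathcal E]\ge\frac pe\exp\Big(-\frac{T\Delta^2}{2p}\Big).\tag{3}$$
Also, $\mathrm{kl}(a,b)\ge(b-a)^2/(2b)\ge s/8$ whenever $a\le s/2$ and $b\ge s$.

The procedure $\textsf{Med-Elim}(S,\rho)$ of Even-Dar, Mannor and Mansour (2002) takes $O(|S|\rho^{-2})$ samples. With probability 0.99 it returns an arm within $\rho$ of the best in $S$. To *estimate a mean to accuracy $\rho$* is to take $O(\rho^{-2})$ fresh samples, so that the error is at most $\rho$ with probability 0.99.

For a finitely supported sequence $x\ge0$ with sum $\|x\|$, put
$$\Phi(x)=\sum_jx_j\ln\frac{e\|x\|}{x_j}=\inf\Big\{\sum_jx_j\alpha_j:\sum_je^{-\alpha_j}\le1/e\Big\}.$$
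The equality is Gibbs' inequality. It shows that $\Phi$ is monotone, homogeneous and shift invariant. Mixing the weights $e^{-\alpha_j}$ with coefficients $2^{-l}$ gives
$$\Phi\Big(\sum_{l\ge1}x^{(l)}\Big)\le\sum_{l\ge1}(1+l)\,\Phi(x^{(l)}).\tag{4}$$

For a list of gaps, let $D=H(1+\mathsf{Ent})=\Phi((H_j)_j)$. We abbreviate $D(u)=D(I_u)$ and $D_m=D(\Delta_{m+1}^{-2})$. For $\delta\ge0.1$ we have $s\le\ln\delta^{-1}\le3s$, so $\Psi=\Theta(sD(t))$.

**Lemma 3.2.** For lists of gaps $\mathcal G$ and $\mathcal G'$:

1. $D(\mathcal G\cup\mathcal G')\le3D(\mathcal G)+3D(\mathcal G')$.
2. Let $\lambda\ge1$. Suppose $\mathcal G'$ arises from $\mathcal G$ by deleting some gaps and replacing each remaining gap $g$ by a gap at least $g/\lambda$. Then $D(\mathcal G')\lesssim\lambda^2D(\mathcal G)$.
3. $D(\mathcal G)\lesssim|\mathcal G|\,(\min\mathcal G)^{-2}$.

*Proof.* Part 1 follows from (4). In part 2, a gap in group $j$ moves to group $j+\lceil\log_2\lambda\rceil+1-l$ for some $l\ge1$, and its inverse square is multiplied by $O(\lambda^24^{-l})$. Split the gaps according to $l$ and apply (4). Part 3 is part 2 applied to a list of equal gaps. ∎

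## 4 The Lower Bound

### 4.1 A Comparison with Earlier Techniques

The standard argument compares $I$ with an instance that has a different best arm, and finds an event with probabilities at least $1-\delta$ and at most $\delta$. For $\delta\ge1/2$ this says nothing.

We instead raise all arms near the top to an exact tie and add up the output probabilities. Each tied arm must receive almost $s$, unless the algorithm often runs forever. Each distant arm also receives some probability, because it can be mistaken for a tied arm. The total is at most 1, and this inequality produces the heat trace. The exchange of two arms in the second step is familiar from Simchowitz, Jamieson and Recht (2017).

### 4.2 Proof of Theorem 1.6

**Lemma 4.1.** $\mathcal L(I,\delta)\ge s\,t/28$.

*Proof.* Let $\mathbb A$ be $\delta$-correct with $T=T_{\mathbb A}(I)<\infty$, and put $u=14T/s$. Call arm $i$ *near* if $u\Delta_i^2\le1$, and *far* otherwise. Let $N$ be the number of near arms and $V$ the sum of their squared gaps. Let $J$ be $I$ with every near arm raised to $\mu_1$, and let $p=\Pr_J[\tau=\infty]$.

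*The algorithm rarely runs forever on $J$.* We claim that $p\le7TV/N$. If $V=0$, then $J=I$ and $p=0$. Otherwise put $M=\lfloor N/V\rfloor\ge N/(2V)$ and $X=\min(\tau,M)/M$.

Consider the run cut off after $M$ samples. Under $J$ the near arms are exchangeable, so each receives at most $M\,\mathrm E_J[X]/N$ samples in expectation. The divergence of the law under $J$ from the law under $I$ is therefore at most $\mathrm E_J[X]/2$. The Donsker–Varadhan inequality gives
$$\mathrm E_JX\le\tfrac12\mathrm E_JX+\ln\mathrm E_Ie^X\le\tfrac12\mathrm E_JX+(e-1)T/M.$$
Hence $p\le\mathrm E_JX\le4(e-1)TV/N\le7TV/N$.

*Output probabilities on $J$.* By Lemma 3.1, each near arm is returned with probability at least $s-p$. For a far arm $i$, let $J'$ be $J$ with the means of arms $1$ and $i$ exchanged. The means of $I$ and $J'$ differ by at most $\Delta_i$. By symmetry and (3),
$$\Pr\nolimits_J[\text{output }i]=\Pr\nolimits_{J'}[\text{output }1]\ge s\exp(-1-u\Delta_i^2/28)\ge s\,e^{-2u\Delta_i^2}.$$

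Summing over all arms and dividing by $s$, we obtain
$$\frac1s\ge\sum_{\text{near}}\Big(1-\frac{u\Delta_i^2}2\Big)+\sum_{\text{far}}e^{-2u\Delta_i^2}\ge Z(2u),$$
because $1-y/2\ge e^{-y}$ on $[0,1]$. So $t\le2u=28T/s$. ∎

The entropy comes from the next lemma, which is proved in Appendix D.

**Lemma 4.2.** Let $N=\lceil4/s\rceil$, and let $I^-$ be $I$ without arms $2,\dots,N$. Then $\mathcal L(I,\delta)\gtrsim s\,D(I^-)$, where $D(I^-)=0$ if $n\le N$.

*Proof of Theorem 1.6.* Since $N\le5/s$, Lemmas 3.2 and 4.2 give, for every $u>0$,
$$sD(u)\lesssim sD(I^-)+sNu\lesssim\mathcal L(I,\delta)+u.\tag{5}$$
For $\delta\ge0.1$, the first bound follows by taking $u=t$ and applying Lemma 4.1. For $\delta<0.1$ it is part of Fact 1.3.

For the second bound, let $u=t(I,1-s/10)$, which we may assume is positive. Then $Z(u)=10/s\ge2N$, so
$$N\le\sum_{i>N}e^{-u\Delta_i^2}\le H(I^-)/u.$$
Thus $u\le sH(I^-)\lesssim\mathcal L(I,\delta)$, and (5) finishes the proof. ∎

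## 5 Warmup: A Critical Level with $m+1$ Arms

We now prove Theorem 1.9(2), which shows in the simplest case how a tailored algorithm saves samples. Let $m=k/s$ be an integer, so $m>k$. The vector $I^\Delta$ has $k$ arms of mean $1$, $m-k$ arms of mean $1-\Delta$, and one arm of mean $0$.

### 5.1 A Building Block

A nonempty set of arms is a *prefix* if no arm outside it has a larger mean than an arm inside it. For an integer $l\ge k$, a uniform element of a prefix of size at most $l$ is among the $k$ best arms with probability at least $k/l$. The following lemma is proved in Appendix E.

**Lemma 5.1.** For every integer $m\ge1$ and $\eta\in(0,1)$, there is an algorithm $\textsf{Prefix}(m,\eta)$ with the following guarantee whenever $n>m$ and $\Delta_{m+1}>0$. It returns at most $m$ arms, which form a prefix with probability at least $1-\eta$. It takes $O_m\big((D_m+F_m)\ln(2/\eta)\big)$ samples in expectation.

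### 5.2 Algorithm

The *fallback* returns a uniform element of $\textsf{Prefix}(m-1,1/(2m))$. It succeeds with probability at least
$$\Big(1-\frac1{2m}\Big)\frac k{m-1}\ge s+\frac1{2m^2}.$$
On inputs with at most $m$ arms we guess, and on inputs with more than $m+1$ arms we use the fallback. On inputs with $m+1$ arms we put $\varepsilon=2(m+1)\Delta^3$ and $\kappa=2m^2\varepsilon$, for small $\Delta$, and proceed as follows.

1. Sample each arm $\lceil400\ln\Delta^{-1}\rceil$ times.
2. If one empirical mean is at least $1/2$ below all the others, then with probability $1-\kappa$ return a uniform guess among the other $m$ arms.
3. In all remaining cases, run the fallback on fresh samples.

### 5.3 Correctness and Sample Complexity

With probability at least $1-\varepsilon$, all empirical means are within $1/8$ of the truth. On that event, step 2 can only discard the worst arm. Let $g\le1-\kappa$ be the probability of returning in step 2. On every instance, the success probability is at least
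$$(g-\varepsilon)s+(1-g)\Big(s+\frac1{2m^2}\Big)\ge s-\varepsilon+\frac{\kappa}{2m^2}=s.$$

On $I^\Delta$ with $\Delta\le1/4$, the fallback runs with probability at most $\kappa+\varepsilon=O_m(\Delta^3)$ and costs $O_m(\Delta^{-3})$. Hence $\mathcal L_k(I^\Delta,\delta)=O_m(\ln\Delta^{-1})$.

### 5.4 No Single Algorithm Can Follow

Let $\mathbb A$ be $\delta$-correct. On the tied vector $I^0$, let $p$ be the probability that it never halts and $q$ the probability that it returns the last arm. By symmetry and Lemma 3.1, each of the $m$ tied arms is returned with probability at least $(s-p)/k$. Therefore
$$q\le1-\frac{ms}k+\Big(\frac mk-1\Big)p.\tag{6}$$
This holds for every integer $m>k$. In the present case, $1-ms/k=0$.

Suppose that $p=0$. Then some arm is returned within a bounded time with positive probability. The laws of a bounded run under different means are mutually absolutely continuous, so this remains true after that arm's mean is exchanged with the last one. By symmetry $q>0$, which contradicts (6).

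Thus $p>0$, and (2) gives
$$T_{\mathbb A}(I^\Delta)\ge2p\,\Delta^{-2}.\tag{7}$$
This proves Theorem 1.9(2). ∎

### 5.5 Discussion

The algorithm above guesses, falls slightly short of $s$, and makes up the deficit by occasionally running an expensive algorithm. On a general instance the deficit is unknown and costly to measure. Appendix A therefore measures it to a random precision.

## References

- P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- R. E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.*, 1954.
- K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.
- A. R. Chaudhuri and S. Kalyanakrishnan. PAC identification of a bandit arm relative to a reward quantile. *AAAI*, 2017.
- L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
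- L. Chen and J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.
- L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017. arXiv:1608.06031.
- E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- S. S. Gupta. On some multiple decision (selection and ranking) rules. *Technometrics*, 1965.
- Z. Karnin. Verification based solution for structured MAB problems. *NIPS*, 2016.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
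- S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- M. Simchowitz, K. Jamieson and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## Organization of the Appendix

Appendix A describes the algorithm behind Theorem 1.5. Appendices B and C analyze its correctness and its cost. Appendix D proves Lemma 4.2. Appendix E proves Lemma 5.1, Theorem 1.8 and Theorem 1.9(1).

## A Upper Bound

Fix the instance $I$ to which the algorithm is tailored. The symbols $\mu_1$, $\Delta_i$ and $t$ refer to $I$, while $J$ denotes the actual input. By Fact 1.3 we may assume $\delta\ge0.1$. We also assume $t\ge1$ until Appendix C. Put
$$z=1/s=Z(t),\qquad y_i=t\Delta_i^2,\qquad D=D(t),\qquad\sigma=Z(t)-Z(2t)=\sum_ie^{-y_i}(1-e^{-y_i}).$$
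Then $0<\sigma<z$. For any positive horizon, we also have
$$D\ge H(I_t)\ge t\sum_{i\ge2}e^{-y_i}=\delta zt\ge zt/10.\tag{8}$$

### A.1 Building Blocks

**Compensation.** The first lemma repairs an algorithm that is not $\delta$-correct.

**Lemma A.1.** Let $s\le0.9$, and let $\mathbb B$ be an algorithm with success probability $f(J)$ on input $J$. Suppose that for each $d\in(0,s)$ there is a test, halting on every input, such that:

- it accepts $I$ with probability at least 0.9, at expected cost at most $c(d)$;
- it accepts each $J$ with $f(J)<s-d$ with probability at most 0.1.

Then $\mathcal L(I,\delta)\le T_{\mathbb B}(I)+80\int_0^sc(d)\,\mathrm dd$.

*Proof.* Draw $d$ uniformly from $(0,1/20)$. If $d\ge s$, run $\mathbb B$. Otherwise repeat the test for $d$ independently, at most $M$ times. If acceptances ever lead rejections by three, run $\mathbb B$. If they do not, run $\mathbb G_{0.01}$. All runs use fresh samples.

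Let $q$ be the probability of running $\mathbb G_{0.01}$ on $J$, and write $f=f(J)$. The success probability is at least $(1-q)f+0.99q$, which suffices if $f\ge s$.

Suppose $f<s$. For $d<s-f$, the lead reaches three with probability at most $9^{-3}$. So $q\ge0.99\min(1,20(s-f))$. If the minimum is 1, the success probability is at least 0.98. Otherwise it is at least $f+0.09q\ge s$.

On $I$, the expected number of repetitions is at most $3/0.8<4$. The probability of running $\mathbb G_{0.01}$, whose expected cost is finite, tends to 0 as $M\to\infty$. Wald's identity gives the bound. ∎

**A monotone coin.** The second lemma allocates confidence across scales in the manner of Chen, Li and Qiao (2017).

**Lemma A.2.** There is a procedure that samples one arm, of mean $\mu$, and shows heads with probability $b(\mu)$, such that:

1. $b$ is nondecreasing, and $b(\mu)\ge\beta:=1/40$ for $\mu\ge\mu_1-t^{-1/2}/4$.
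2. $b(\mu)\le b(\mu')\,e^{-16t(\mu'-\mu)^2}$ whenever $\mu\le\mu'\le\mu_1$.
3. Flipping the coin once for every arm of $I$ takes $O(D)$ samples in expectation.

*Proof.* Let $u=16t$. Let $K$ be the group of $u^{-1/2}$, and for $1\le i\le n$ let $g_i\le K$ be the group of $\max(\Delta_i,u^{-1/2})$. For $0\le j\le K$, put
$$x_j=4^j\sum_i16^{-(j-g_i-3)_+},\qquad\alpha_j=\ln(e\|x\|/x_j).$$
In stage $j=0,\dots,K$, take $\lceil2\alpha_j4^j\rceil$ fresh samples, and stop with tails if their average is below $\mu_1-2^{1-j}$. After stage $K$, take $\lceil2u\rceil$ more samples, and show heads if their average is at least $\mu_1$.

The probability of passing each stage is nondecreasing in $\mu$. If $\mu\ge\mu_1-u^{-1/2}$, stage $j$ fails with probability at most $e^{-\alpha_j}$, and these bounds sum to $1/e$. The last step then succeeds with probability at least $Q(\sqrt3)>0.04$, where $Q$ is the Gaussian tail function. This proves part 1. Part 2 follows by applying $Q(v+w)\le Q(v)e^{-w^2/2}$, for $v,w\ge0$, to the last step.

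For $j\ge g_i+3$, arm $i$ has gap above $2^{2-j}$ and passes stage $j$ with probability at most $e^{-4}<1/16$. So the expected number of arms that reach stage $j$ is at most $4^{-j}x_j$. The total cost, including the last step, is $O(\Phi(x))$. Since $x_j\lesssim\sum_i4^{g_i}4^{-|j-g_i|}$, inequality (4), Lemma 3.2 and (8) give $\Phi(x)\lesssim D(u)+u\lesssim D$. ∎

### A.2 Overview

The base algorithm returns each arm with probability roughly proportional to $b^2$. On $I$ it succeeds with probability above $s$. To apply Lemma A.1, we must certify upper bounds on a sum that resembles the heat trace of the input.

We use two versions of one test. The *fine* version resolves the gaps below $t^{-1/2}$ and certifies that there is no deficit. It is expensive, but is needed only for $d\lesssim\sigma s^2$. The *coarse* version ignores those gaps. Its cost grows like $d^{-1/2}$, which is integrable.

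### A.3 Algorithm

**Algorithm $\mathbb B$.** Put $a_0=\beta^2\sigma/4$, and repeat the following round. With probability $a_0/(n+a_0)$, stop and return an arbitrary arm. Otherwise pick a uniform arm, flip its coin twice, and return it if both flips show heads.

**Test $\textsf{Check}(x,w)$.** Here $x\in[\sigma,z]$, and either $w=0$ (fine) or $w=t^{-1/2}/4$ (coarse). For a small universal constant $c_0$, put
$$\varepsilon=\frac{c_0x}z,\qquad\ell=\lceil\varepsilon^{-1/2}\rceil,\qquad\Lambda=100(3z+2\ell\sigma),\qquad Z_w=\sum_ie^{-4t(\Delta_i-2w)_+^2}.$$
Let $\rho^2=\varepsilon/(400t)$ in the fine version and $\rho^2=\sqrt\varepsilon/(400t)$ in the coarse one.

1. Flip the coin of every arm $\ell$ times. Let $S$ be the set of arms that show heads at least once. Reject if $S$ is empty or $|S|>\Lambda$.
2. Run $\textsf{Med-Elim}(S,\rho)$ and estimate the mean of its output to accuracy $\rho$. Reject if the estimate is below $\mu_1-2\rho$.
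3. Take $\lceil\rho^{-2}\rceil$ fresh samples of each $i\in S$, with average $\hat\mu_i$. Accept if and only if
$$\hat Z:=\sum_{i\in S}e^{-8t(\mu_1-\hat\mu_i-w)_+^2}\le Z_w+x/8.$$

### A.4 Observations

Since $\sigma\le x\le z$, we have $\Lambda\varepsilon\le700\sqrt{c_0}\,x$. We fix $c_0$ so small that
$$400\Lambda\varepsilon/\beta^2\le x/8\qquad\text{and}\qquad\ell\ge5/\beta.\tag{9}$$
Then $\ell\sigma\lesssim\sqrt{\sigma z}\le z$, so $\Lambda\lesssim z$. Also $3\rho\le t^{-1/2}/4$.

**Observation A.3.** For $v>0$, $E\ge0$ and real $A$,
$$e^{-v(A-E)_+^2}\le e^{-vA_+^2/2}+vE^2.$$

*Proof.* We have $(A-E)_+^2\ge A_+^2/2-E^2$. Moreover, $\min(1,ae^h)\le a+h$ for $a\in[0,1]$ and $h\ge0$. ∎

**Observation A.4.** Let $e_i$ be the error of $\hat\mu_i$, and let $E_i=(3\rho+|e_i|-w)_+$. Given that step 3 is reached, $16t\sum_{i\in S}E_i^2\le x/8$ with probability at least 0.99.

*Proof.* If $w=0$, then $\mathrm E[E_i^2]\le16\rho^2$. Otherwise $\mathrm E[E_i^2]\le\mathrm E[(3\rho+|e_i|)^4]/w^2\le625\rho^4/w^2$. In both cases $16t\,\mathrm E[E_i^2]\le\varepsilon$. Apply Markov's inequality and (9). ∎

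**Observation A.5.** $Z_w\le z-\sigma$ in the fine version, and $Z_w\le z+3\sigma$ in the coarse one.

*Proof.* First, $Z_0=Z(4t)\le Z(2t)$. In the coarse version, an arm with $y_i\ge1$ has $\Delta_i-2w\ge\Delta_i/2$ and contributes at most $e^{-y_i}$. Any other arm contributes at most $1\le e^{-y_i}+3e^{-y_i}(1-e^{-y_i})$. ∎

## B Analysis of Correctness

**Lemma B.1.** $\textsf{Check}(x,w)$ accepts $I$ with probability at least 0.9.

*Proof.* At most $3z$ arms have $y_i<1$. By Lemma A.2(2), the heads probabilities of the other arms sum to at most $\sum_{y_i\ge1}e^{-y_i}\le2\sigma$. So $\mathrm E|S|\le\Lambda/100$, and $|S|\le\Lambda$ with probability 0.99. By (9), the best arm is in $S$ with probability 0.99. Given both events, step 2 passes with probability 0.98.

In step 3 we have $\mu_1-\hat\mu_i-w\ge\Delta_i-2w-E_i$. Observation A.3 gives $\hat Z\le Z_w+8t\sum_{i\in S}E_i^2$. By Observation A.4, the test then accepts with probability 0.99. ∎

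**Lemma B.2.** Let $f$ be the success probability of $\mathbb B$. If $f(J)<1/(Z_w+x)$, then $\textsf{Check}(x,w)$ accepts $J$ with probability at most 0.1.

*Proof.* Let $J$ have means $\nu_i$ with maximum $\nu_*$, and write $b_i=b(\nu_i)$ and $b_*=b(\nu_*)$.

The size of $S$ is a sum of independent indicators. If $\mathrm E|S|>2\Lambda$, Chebyshev's inequality shows that step 1 passes with probability at most $2/\Lambda<0.01$. So assume $\mathrm E|S|\le2\Lambda$. We have
$$b_i^2(1-b_i)^\ell\le2\ell^{-2}(1-e^{-\ell b_i})\le2\varepsilon\Pr[i\in S].$$
By Markov's inequality, $\sum_{i\notin S}b_i^2\le400\Lambda\varepsilon$ with probability 0.99.

Suppose that this bound holds, that the estimate in step 2 is accurate, and that the event of Observation A.4 holds. These conditions fail with total probability at most 0.03. We show that acceptance then implies $f(J)\ge1/(Z_w+x)$.

Step 2 gives $\mu':=\min(\nu_*,\mu_1)\ge\mu_1-3\rho$, so $b_*\ge\beta$. For $i\in S$ we have $\mu'-\nu_i\ge(\mu_1-\hat\mu_i-w)-E_i$. By Lemma A.2 and Observation A.3,
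$$\frac{b_i^2}{b_*^2}\le e^{-16t(\mu'-\nu_i)_+^2}\le e^{-8t(\mu_1-\hat\mu_i-w)_+^2}+16tE_i^2.$$
The definition of $\mathbb B$ and (9) now give
$$\frac1{f(J)}\le\frac{a_0+\sum_ib_i^2}{b_*^2}\le\frac\sigma4+\hat Z+\frac x8+\frac x8\le Z_w+x.\qquad∎$$

We can now supply the tests that Lemma A.1 requires.

- For $d<4\sigma s^2$, use the fine test with $x=\sigma$. By Observation A.5, $1/(Z_w+x)\ge s$.
- For $d\ge4\sigma s^2$, use the coarse test with $x=dz^2/4\in[\sigma,z]$. Here $1/(Z_w+x)\ge1/(z+4x)\ge s-d$.

## C Analysis of Sample Complexity

*Proof of Theorem 1.5.* First let $t\ge1$.

*The base algorithm.* By Wald's identity and Lemma A.2(3),
$$T_{\mathbb B}(I)\lesssim\frac D{a_0+\sum_ib(\mu_i)^2}.$$
An arm with $y_i\le1/16$ has $b(\mu_i)\ge\beta$. Every other arm contributes at least $e^{-y_i}/17$ to $\sigma$. The denominator is therefore $\Omega(z)$, and $T_{\mathbb B}(I)\lesssim sD$.

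*The tests.* On $I$, a call to $\textsf{Check}$ costs $O(\ell D+\Lambda\rho^{-2})$. By (8), this is $O(Dz/\sigma)$ for the fine test and $O(D\sqrt{s/d})$ for the coarse test. Lemma A.1 yields
$$\mathcal L(I,\delta)\lesssim sD+\sigma s^2\cdot\frac{Dz}\sigma+D\int_0^s\sqrt{s/d}\;\mathrm dd\lesssim sD.$$

*Short horizons.* If $t=0$, a uniform guess is $\delta$-correct. Suppose $0<t<1$, and put $s_1=1/Z(1)\le\min(0.9,e/n)$. By the case just proved, success probability $s_1$ can be guaranteed at cost $O(s_1D(1))=O(1)$ on $I$.

All gaps are at most 1, so $n-Z(t)\le2t(n-Z(1))$. Since $Z(t)\ge Z(1)$, it follows that $s-1/n\le2t(s_1-1/n)$. Run the algorithm for $s_1$ with probability $\min(1,2t)$, and otherwise guess. This is $\delta$-correct and costs $O(t)$, which is $O(sD)$ by (8). ∎

**Remark C.1.** The factor $s$ in Theorem 1.6 is necessary. Let $n$ be large and even, let $\Delta\le1/n$, and let $s=1/n+1/n^2$. Give $n/2$ arms the gap $\Delta$ and the other sub-optimal arms the gap $\Delta/4$. From $n-Z(t)\le tn\Delta^2$ and (8), we get $\Psi\gtrsim t\gtrsim1/(n\Delta^2)$.

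Let $\mathbb B$ sample two distinct random arms $\lceil C(n\Delta)^{-2}\rceil$ times each and return the empirical winner. It always has $f(J)\ge1/n$. For a large constant $C$, it has $f(J)\ge s$ unless three quarters of the means of $J$ lie within $\Delta/4$ of the best. Such inputs can be told from $I$ by sampling $O(1)$ random arms $O(\Delta^{-2})$ times each, because $I$ has two equal halves at distance $3\Delta/4$. No test is needed for $d\ge1/n^2$. Lemma A.1 gives $\mathcal L\lesssim(n\Delta)^{-2}\lesssim s\Psi$.

## D Lower Bound: Proof of Lemma 4.2

Let $n>N$, let $\mathbb A$ be $\delta$-correct with $T=T_{\mathbb A}(I)<\infty$, and put $\gamma=\Delta_N$. We turn $\mathbb A$ into a 0.05-correct algorithm that costs $O(T/s)$ on $I^-$. Fact 1.3 then gives $D(I^-)\lesssim T/s$.

### D.1 A First Bound

At most $2/s$ arms are returned on $I$ with probability above $s/2$, and arm 1 is one of them. So at least $2/s$ of the arms $2,\dots,N$ are returned with probability at most $s/2$.

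Raise one such arm $i$ to $\mu_1$. By Lemma 3.1, the algorithm now returns $i$ or runs forever with probability at least $s$. By (1), $\mathrm E_I[\tau_i]\gamma^2/2\ge s/8$. Summing over these arms gives
$$T\ge\gamma^{-2}/2.\tag{10}$$

### D.2 A Verifier

Put $r=\lceil10/s\rceil$, $B=100rT$, $M=\lceil\gamma^{-2}\rceil$ and $\rho=\gamma\sqrt s/4$. On an input $J$ with $n-N+1$ arms, which we call *real*, the verifier acts as follows.

1. Add simulated arms with means $\mu_2,\dots,\mu_N$, and run $\mathbb A$ independently $r$ times. Fail if the runs need more than $B$ samples in total, or if none returns a real arm.
2. Apply $\textsf{Med-Elim}$ with accuracy $\gamma/2$ to the real arms returned, obtaining an arm $a$. Estimate its mean to accuracy $\rho/2$. Fail if the estimate is below $\mu_1-\rho/2$.
3. Replace $a$ by a simulated arm of mean $\mu_1$, and run $\mathbb A$ another $r$ times. Fail if these runs need more than $B$ samples in total. *Flag* each real arm that some run returns or asks to sample more than $M$ times.
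4. If any arm is flagged, apply $\textsf{Med-Elim}$ with accuracy $\gamma/8$ to the flagged arms, and estimate the mean of its output to accuracy $\gamma/8$. Fail if the estimate exceeds $\mu_1-\gamma/2$.
5. Return $a$.

At most $r+B/M$ arms are flagged. By (10), the verifier takes $O(T/s)$ samples.

**Completeness.** On $I^-$, the runs in step 1 are runs on $I$. With probability 0.96, they stay within budget, one of them returns the best arm, and step 2 selects that arm and passes. The runs in step 3 are then also runs on $I$, and every remaining real arm has gap at least $\gamma$. So the verifier returns the best arm with probability at least 0.9.

**Soundness.** Let $J$ be any instance, with best arm $b$ of mean $\nu_b$. Suppose that step 2 passes with an accurate estimate and that $a\ne b$. Then $\nu_b>\mu_1-\rho$.

For one run in step 3, let $\mathcal E$ be the event that it flags $b$ or needs more than $B$ samples. If the mean of $b$ were raised to $\max(\nu_b,\mu_1)$, Lemma 3.1 would give $\Pr[\mathcal E]\ge s$. The event $\mathcal E$ is decided by a bounded part of the run that uses at most $M$ samples of $b$. The divergence between the two laws of this part is at most $M\rho^2/2\le s/16$. By (1), the actual probability of $\mathcal E$ is at least $s/2$.

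Hence $\mathcal E$ occurs in some run with probability 0.99. Then either step 3 fails or $b$ is flagged. In the second case, with probability 0.98 the estimate in step 4 exceeds $\mu_1-\rho-\gamma/4\ge\mu_1-\gamma/2$. Altogether, the verifier returns a sub-optimal arm with probability at most 0.1.

### D.3 Completing the Proof

Repeat the verifier until the rounds returning some one arm outnumber all other rounds by three, and return that arm. If this has not happened after $M'$ rounds, or if the input has a different size, run $\mathbb G_{0.01}$.

The error probability is at most $9^{-3}+0.01<0.05$. On $I^-$, the expected number of rounds is below 4, and the probability of running $\mathbb G_{0.01}$ tends to 0 as $M'\to\infty$. For large $M'$, the expected cost is $O(T/s)$. ∎

## E Missing Proofs for Single Algorithms

### E.1 Proof of Lemma 5.1

Put $r=\lceil2^m\ln(100m)\rceil$. A *trial* with error $\eta'$ interleaves the following runs in round-robin order.

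- Draw $r$ independent uniform subsets of the arms, and run $\mathbb G_{0.01/m}$ on each nonempty one. A run on a single arm returns it at once.
- For each nonempty family of at most $m$ of these runs, wait until all of them have halted, and let $Y$ be the set of their outputs. For each $a\in Y$, run $\mathbb G_{\eta'/(100m2^r)}$ on $a$ together with the arms outside $Y$. If each of these runs returns its own $a$, the trial returns $Y$.

If $Y$ is not a prefix, some $a\in Y$ is worse than an arm outside $Y$. Lemma 3.1 bounds the probability that this $a$ is confirmed, even in the presence of ties. By a union bound, the trial errs with probability at most $\eta'$.

To bound its duration, choose $N\le m$ with $\mu_N-\mu_{N+1}\ge\Delta_{m+1}/m$. For $a\le N<i$,
$$\mu_a-\mu_i\ge\max\big(\Delta_{m+1}/m,\ \Delta_i-\Delta_{m+1}\big)\ge\max(\Delta_i,\Delta_{m+1})/(2m).$$
By Fact 1.3 and Lemma 3.2, every run on a set containing exactly one of the arms $1,\dots,N$ has expected cost $O_m((D_m+F_m)\ln(2/\eta'))$.

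With probability 0.99, each $a\le N$ is the only one of these arms in some random subset. The corresponding runs produce $Y=\{1,\dots,N\}$ and confirm it with probability 0.98. There are at most $r+m2^r$ runs in all. By Markov's inequality, the trial ends within $O_m((D_m+F_m)\ln(2/\eta'))$ samples with probability 0.9.

Finally, use the parallel simulation of Chen and Li (2015). Run independent trials $l=1,2,\dots$ with errors $\eta2^{-l}$, give trial $l$ one step in every $2^l$, and return the first answer. The total error is at most $\eta$. The expected cost is
$$O_m(D_m+F_m)\sum_{l\ge1}0.1^{\,l-1}\,2^l\ln(2^{l+1}/\eta)=O_m\big((D_m+F_m)\ln(2/\eta)\big).\qquad∎$$

### E.2 Proof of Theorem 1.8

**Upper bounds.** For $\delta<0.1$, use Fact 1.3. Now let $\delta\ge0.1$ and $\eta>0$. If $n\le m$, guess. Otherwise return a uniform element of $\textsf{Prefix}(m,\eta)$. The success probability is at least $(1-\eta)/m=s$.

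By (5), $D_m\lesssim_m\mathcal L+F_m$, so $R(\delta)=O_m(\ln(2/\eta))$. For $0.1\le\delta<1/2$, we have $m=1$ and $\eta=\delta$, which proves part 1. For $\delta\ge1/2$, we have $\eta<1/3$, which gives the upper bound in part 2.

**Lower bound in part 2.** Use the instances $I^\Delta$ of Section 5, with $k=1$ and the present $m\ge2$. They have $F_m=1$. The case $\eta=0$ therefore follows from Theorem 1.9(2).

Let $\eta>0$, and let $\mathbb A$ attain a finite ratio $R$. Define $p$ and $q$ as in Section 5.4. The heat trace of $I^\Delta$ is at most $m+e^{-u}$, so its horizon is at most $\ln\eta^{-1}$. By Theorem 1.5, $T_{\mathbb A}(I^\Delta)$ stays bounded as $\Delta\to0$. Now (7) forces $p=0$, and (6) gives $q\le\eta$.

Compare $I^1$ with the vector obtained from $I^0$ by exchanging its first and last arms. Inequality (3) gives
$$\eta\ge q\ge\frac se\exp\Big(-\frac{T_{\mathbb A}(I^1)}{2s}\Big).$$
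Since $\mathcal L(I^1,\delta)=O(1)$ by Theorem 1.5, we obtain $R\gtrsim s\ln\frac s{e\eta}$.

Also $R\ge1$: when all gaps equal 1 and $n\to\infty$, Lemma 4.2 gives $\mathcal L\to\infty$ while $F_m=1$. Together, the two bounds give $R=\Omega_m(\ln\eta^{-1})$.

**Part 3.** We use the disjoint-windows argument of Chen, Li and Qiao (2017, Lemma 4.1). Let $J$ have $m+1$ arms of mean 1. By Lemma 3.1, $\Pr_J[\tau=\infty]\ge p:=s-1/(m+1)>0$. Let $J_j$ be $J$ with $m$ arms lowered by $2^{-j}$. Then $\mathcal L(J_j,\delta)=O_\delta(4^j)$ and $F_m(J_j)=\Theta(4^j\ln j)$.

Suppose that $T_{\mathbb A}(J_j)\le(p/4)\,4^j\ln j$ for all large $j$, and put $\mathcal E_j=\{p^24^j<\tau\le4^j\ln j\}$. Pinsker's inequality gives $\Pr_{J_j}[\tau>p^24^j]\ge p/2$. Markov's inequality then gives $\Pr_{J_j}[\mathcal E_j]\ge p/4$. By (3),
$$\Pr\nolimits_J[\mathcal E_j]\ge\frac p{4e\sqrt j}.$$
The sum of these probabilities over $K\le j\le2K$ is $\Omega(p\sqrt K)$. But each value of $\tau$ lies in only $O(\ln(p^{-2}\ln K))$ of these events. This is a contradiction for large $K$. ∎

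### E.3 Proof of Theorem 1.9(1)

Let $m=\lfloor k/s\rfloor\ge k$ and $\eta=1-ms/k>0$. If $n\le m$, guess. Otherwise return a uniform element of $\textsf{Prefix}(m,\eta)$, which succeeds with probability at least $(1-\eta)k/m=s$.

Put $\bar H=\sum_{i\ge2}\max(\Delta_i,\Delta_{m+1})^{-2}$. These gaps occupy at most $1+\log_2\Delta_{m+1}^{-1}$ groups, and $\Delta_{m+1}^{-2}\le\bar H$. So $D_m+F_m\lesssim\bar H\ln\ln(e^e+\bar H)$. It remains to show that $\mathcal L_k\gtrsim_{k,\delta}\bar H$.

Split the sorted arms into consecutive blocks of size $m+1$, ignoring an incomplete last block. Raise the arms of block $j$ to $\mu_1$. At least $m+1$ arms are then tied at the top. By symmetry and Lemma 3.1, a $\delta$-correct algorithm runs forever with probability at least $p:=s-k/(m+1)>0$. By (2), on $I$ it takes at least $2p\,\Delta_{j(m+1)}^{-2}$ samples from block $j$ in expectation. Hence
$$\mathcal L_k(I,\delta)\ge2p\sum_j\Delta_{j(m+1)}^{-2}\ge\frac{p\,\bar H}{m+1}.\qquad∎$$

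**Remark E.1.** Let $k=1$ and $s=1/m$ for an integer $m\ge2$. For $n>m$, returning a uniform element of $\textsf{Prefix}(m-1,1/m)$ is $\delta$-correct. By (5), it costs $O_m(\mathcal L+\Delta_m^{-3})$. The equation $Z(t)=m$ gives
$$e^{-t}\le\sum_{i>m}e^{-t\Delta_i^2}=\sum_{i\le m}\big(1-e^{-t\Delta_i^2}\big)\le mt\Delta_m^2,$$
and Lemma 4.1 gives $t\le28m\mathcal L$. The cost is therefore at most $\exp(O_m(1+\mathcal L))$. So at each critical level of Best-1-Arm, an exponential loss is both necessary and sufficient.
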